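# Perfect MILP Relaxations of Polylogarithmic Size for Analytic Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise linear relaxations with $2^\nu$ pieces have formulations of size $O(\nu)$ when the constraint has affine symmetries. The known formulations whose linear relaxation gives the convex hull use at least $2^\nu$ variables. We obtain the convex hull, in the space of the original and binary variables, with $\nu$ binary variables and total size polynomial in $\nu$, and we do not need symmetry. The result holds for every set parametrized analytically by one variable in a compact interval and affinely by further variables in a polytope. With $d\nu$ binary variables, it also holds for graphs of analytic functions on a $d$-dimensional box whose Hessians have no vanishing principal minor. The degree of the polynomial depends on the constraint and is large. For the binary and Gray codes, we show that size $O(\nu)$ is impossible even for the parabola.

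**Key words:** Mixed integer programming, Nonconvex programming, Disjunctive programming, Extended formulations

## 1. Introduction

A nonconvex constraint can be passed to a mixed integer linear programming (MILP) solver by covering its feasible set with polytopes and letting binary variables select one of them. The resulting formulation should be small, and its linear relaxation should be strong. We call it *perfect* if that relaxation projects onto the convex hull of the feasible points, binary variables included.

Perfect formulations with $\nu$ binary variables for $2^\nu$ pieces are known for piecewise linear functions [17, 18], their relaxations [13] and the annulus [11]. They attach a multiplier to every vertex, so their size is exponential in $\nu$.

A second line of work goes back to the polyhedral approximation of the second-order cone [3] and reaches size $O(\nu)$. It includes formulations for quadratic constraints [2, 6] and the general construction of Gomez-Abejon and Hicks [10] for constraints with affine symmetries. For the parabola, Beach, Hildebrand and Huchette [2] prove a weaker property, hereditary sharpness, and find some facets of the convex hull. If the binary variables are omitted, polylogarithmic hull descriptions are known for equally spaced points on the moment curve [4]. In the experiments of [10], the compact formulations usually win, but on some instances the exponentially large ones are over ten times faster.

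We show that a perfect formulation need not be exponentially large. With either the binary or the Gray code, each of the following has a perfect formulation of size polynomial in $\nu$.

- The bounded relaxations that [10] generates from a one-parameter group of affine maps, with the pieces and the $\nu$ binary variables unchanged (Theorem 2).
- A relaxation with $\nu$ binary variables of any set $f([0,1],Y)$, where $Y$ is a polytope and $f(t,y)$ is analytic in $t$ and affine in $y$. Its error is $O(2^{-\nu})$, and $O(4^{-\nu})$ for curves (Theorem 3).
- A relaxation with $d\nu$ binary variables and error $O(4^{-\nu})$ of the graph of an analytic function on $[0,1]^d$ whose Hessian has no vanishing principal minor (Theorem 4).

The formulations are therefore polylogarithmic in the inverse error. They are larger than those of [10], and for these codes some increase is unavoidable (Theorem 5).

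The proof builds a small branch-and-bound tree for each valid inequality. A single tree yields an extended formulation by disjunctive programming [1, 5], but our trees vary with the inequality. We merge them by identifying nodes through residues modulo a prime, as in fingerprinting [12], and show that pruned nodes pay for all false identifications. We also use an exchange argument in the style of [15], and the low-dimensional spaces of translates that underlie tensor representations of functions [14].

Section 2 gives the construction, Section 3 applies it, Section 4 proves lower bounds, and Section 5 concludes.

## 2. General Construction

Throughout, $\|\cdot\|$ is the maximum norm. A *word* $p$ is a sequence of $|p|\le\nu$ letters $p_k\in\{0,1\}^d$, and $p_{\le j}$ is its prefix of length $j$. We set
$$t(p)=\sum_{k\le |p|}2^{-k}p_k,\qquad I_p=t(p)+2^{-|p|}[0,1]^d .$$
Let $B$ be the set of words of length $\nu$. We call $b_{k,i}$ the $k$th *digit* of coordinate $i$ of $b\in B$, and put $b_0=0$.

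**DEFINITION 1.** The *binary code* is $z(b)=b$, and the *Gray code* is $z(b)_{k,i}=|b_{k,i}-b_{k-1,i}|$. Given a code and polytopes $P_b\subset\mathbb R^m$, a *perfect formulation* is a linear system whose projection onto the variables $(x,z)$ is
$$H=\operatorname{conv}\bigcup_{b\in B}P_b\times\{z(b)\}.$$
Its *size* is its total number of variables and constraints.

Both codes are bijections onto $\{0,1\}^{d\nu}$, so requiring $z$ to be binary gives exactly $x\in\bigcup_bP_b$. Fixing some of the binary variables selects a face of $H$. Hence a perfect formulation gives the convex hull of the remaining pieces after any branching on $z$.

We use two standard tools. The first is Balas's theorem [1]: if polytopes $H_1,\dots,H_n$ are projections of systems of sizes $s_1,\dots,s_n$, then the convex hull of their union is the projection of a system of size $O(\sum s_i)$. The second is the following.

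**LEMMA 1 (Yannakakis [19]).** *Let $\Phi:B\to\mathbb R^M$, and let $\mathcal G$ be a finite set of nonnegative functions on $B$. Suppose that $\ell\circ\Phi\in\operatorname{cone}\mathcal G$ for every affine $\ell$ that is nonnegative on $\Phi(B)$. Then $\operatorname{conv}\Phi(B)$ is the projection of a system of size $O(M+|\mathcal G|)$.*

*Proof.* Intersect the affine hull of the points $(\Phi(b),(g(b))_{g\in\mathcal G})$ with the inequalities $u_g\ge0$ on the last coordinates. Every identity $\ell\circ\Phi=\sum\alpha_g g$ extends to the affine hull, so the projection satisfies every valid inequality. □

A *chain function* is a function of the form
$$c(b)=\sum_{k,i}c_{k,i}(b_{k-1,i},b_{k,i}).$$
Affine functions of $b$, $z(b)$ and $t(b)$ are chain functions. The inequalities we have to certify are of the form
$$\varphi(b)=F(t(b))+c(b)\ge0\qquad\forall b\in B. \tag{1}$$
Here $F$ belongs to an $r$-dimensional space $V$ of $C^2$ functions on $\mathbb R^d$ that contains the affine functions and is invariant under translations.

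**DEFINITION 2.** Positive numbers $\mu_p$, one for each word, are *$D$-weights* for $F$ if:

- (W1) $|F(x)-F(t(p))-\nabla F(t(p))\cdot(x-t(p))|\le\mu_p$ for $x\in I_p$.
- (W2) $\mu_u\le\mu_p/4$ whenever $u$ extends $p$ by one letter.
- (W3) Each word $p$ has a set $J(p)\subseteq\{0,\dots,|p|\}$ of at most $D+1$ levels, including $|p|$, with the following property. If $|u|\le|p|$ and $u_{\le j}=p_{\le j}$ for every $j\in J(p)$ with $j<|u|$, then $\mu_u\ge8^{-D}\mu_p$.

A word $p$ is *active* for $\varphi$ if $\varphi(b)<(r+2)\mu_p$ for some extension $b\in B$ of $p$.

**THEOREM 1.** *Given $V$, $\nu$, $D$ and $N\ge1$, there is a set $\mathcal G$ of at most $(2\nu rN)^{C}$ nonnegative functions on $B$, where $C$ depends only on $d$ and $D$, with the following property. Its cone contains every $\varphi$ satisfying (1) for which $F$ is affine or has $D$-weights with at most $N$ active words.*

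*Proof.* **Step 1: a basic cone.** Let $s_j(b)=\sum_{k>j}2^{-k}b_k$ and $V_j=\{f\circ s_j:f\in V\}$. Choose an Auerbach basis of each $V_j$. Its members have norm one, and the coordinates of any $g\in V_j$ in this basis have absolute value at most $\|g\|$.

Let $\mathcal G_0$ consist of the constant $1$, the functions $1\pm g$ for all these basis members $g$, and the functions $e$ and $1-e$ for every indicator $e$ that prescribes one digit, or two consecutive digits of one coordinate. Then $|\mathcal G_0|=O(\nu r)$, and $\mathcal K=\operatorname{cone}\mathcal G_0$ satisfies
$$r\mu\pm g\in\mathcal K\qquad\text{if } g\in V_j,\ \|g\|\le\mu. \tag{2}$$

A chain function of the letters after position $j$ can be written as
$$a+\sum_e w_e\,e,\qquad w_e\ge0, \tag{3}$$
where $a$ is its minimum and the sum is over at most $4d\nu$ indicators involving only those letters. To see this, view each coordinate as a shortest path problem and take the reduced costs as $w_e$. In particular, $\varphi\in\mathcal K$ if $F$ is affine. From now on we assume that $F$ has weights.

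**Step 2: a tree for $\varphi$.** For a word $p$ of length $j$, let
$$\rho_p=F(t(p)+s_j)-F(t(p))-\nabla F(t(p))\cdot s_j .$$
Then $\rho_p\in V_j$ and $\|\rho_p\|\le\mu_p$. Let $\varphi_p$ be $\varphi$ with its first $j$ letters fixed to $p$.

We grow a tree from the empty word. Each node $p$ receives a function $R'_p$, equal to $\rho_p$ plus a chain function of the letters after position $j$, such that
$$\min\{R'_p,(r+2)\mu_p\}=\min\{\varphi_p,(r+2)\mu_p\}. \tag{4}$$
The root receives $\varphi$. At node $p$, write $R'_p=\rho_p+a+\sum w_ee$ as in (3).

If $a\ge(r+1)\mu_p$, we *prune* $p$ and set $R_p=\mu_p$.

Otherwise, evaluating (4) at a minimizer of the chain function shows that $p$ is active and that $a\ge-\mu_p$. We set
$$R_p=\rho_p+a+\sum_e\min\{w_e,(r+4)\mu_p\}\,e .$$
Wherever $R_p\ne R'_p$, both are at least $(r+2)\mu_p$, so $R_p$ also satisfies (4). If $j=\nu$, then $R_p$ is a nonnegative constant and $p$ is a leaf. If $j<\nu$, we add all $2^d$ children $u$ of $p$, and let $R'_u$ be $R_p$ with letter $j+1$ fixed as in $u$. This function has the required form, because the restriction of $\rho_p$ differs from $\rho_u$ by an affine function of $s_{j+1}$. It satisfies (4) by (W2).

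The tree has at most $N'=1+2^dN$ nodes. With $\Lambda=(4d\nu+2)(r+4)$, it follows from (2) that every node satisfies
$$R'_p-R_p\in\mathcal K,\qquad \Lambda\mu_p\pm R_p\in\mathcal K. \tag{5}$$

**Step 3: the set $\mathcal G$.** Put $\sigma=D+2$, and let $K$ be the least positive integer with
$$L:=8^{-D}4^K\ge2\sigma N'(\Lambda+1).$$
Let $\mathcal Q$ consist of the first $d\nu N'^2$ primes above $2^{dK}$. For $q\in\mathcal Q$, the *residue* $h_j(b)$ is the word $b_{\le j}$, read as an integer in base $2^d$, modulo $q$.

Let $\mathcal G$ consist of all products of a member of $\mathcal G_0$ with the indicator of at most $3\sigma+1$ equations of the form $h_j(b)=\text{const}$, all with the same modulus $q\in\mathcal Q$. The $n$th prime is $O(n\log n)$, so $\mathcal G$ has the stated cardinality. It does not depend on $\varphi$.

Write $f\preceq g$ if $g-f\in\operatorname{cone}\mathcal G$. This cone contains the product of any element of $\mathcal K$ with any nonnegative function of at most $3\sigma+1$ residues.

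A nonzero integer of absolute value below $2^{d\nu}$ has fewer than $d\nu$ prime divisors. We can therefore fix $q\in\mathcal Q$ for which distinct tree nodes of the same length $j$ always have distinct residues $h_j$.

**Step 4: telescoping.** For a node $p$, let $p^*$ be its prefix of length $\max\{|p|-K,0\}$. Define
$$T(p)=J(p^*)\cup\{|p|\},\qquad \chi_p(b)=\prod_{j\in T(p)}\mathbf 1[h_j(b)=h_j(p)] .$$
Thus $|T(p)|\le\sigma$, and $\chi_p=1$ at the root. For a child $u$ of $p$, put
$$\chi'_u=\chi_p\,\mathbf 1[h_{|u|}(b)=h_{|u|}(u)],\qquad E_u=|\chi_u-\chi'_u|,$$
and put $E=0$ at the root. The function $E_u$ depends on at most $2\sigma$ residues.

Since $q>2^d$, we have $\chi'_u=1$ exactly when $\chi_p=1$ and $b_{|u|}$ is the last letter of $u$. Hence $\chi_p=\sum_u\chi'_u$, summed over the children of $p$. Moreover,
$$\chi'_uR_u-\chi_uR_u+\Lambda\mu_uE_u=\chi'_u(1-\chi_u)(\Lambda\mu_u+R_u)+\chi_u(1-\chi'_u)(\Lambda\mu_u-R_u).$$
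Together with (5), this gives
$$\chi_pR_p=\sum_u\chi'_uR'_u\succeq\sum_u\chi'_uR_u\succeq\sum_u(\chi_uR_u-\Lambda\mu_uE_u).$$
Summing over the tree and discarding the unpruned leaves, we get
$$\varphi\succeq\sum_{u\text{ pruned}}\mu_u\chi_u-\Lambda\sum_u\mu_uE_u. \tag{6}$$

**Step 5: paying for the errors.** Let $W_v=E_v+\chi_v$ if $v$ is pruned, and $W_v=E_v$ otherwise. For a node $p$ and $k\le|p|$, let $G_{p,k}=\chi_p\,\mathbf 1[h_k(b)\ne h_k(p)]$. We claim that
$$G_{p,k}\preceq\sum_{v:\ \mu_v\ge L\mu_p}W_v. \tag{7}$$

Suppose first that $k\ge|p^*|$. If $\chi_p(b)=1$, then $b$ and $p$ have the same residues at levels $|p^*|$ and $|p|$. As $q>2^{dK}$, they have the same letters between these levels. Thus $G_{p,k}=0$.

Now suppose that $k<|p^*|$, so that $|p^*|=|p|-K$. Explore the tree from the root, stopping at a node $v$ if

1. $v$ is pruned, or
2. $|v|\in J(p^*)$ and $v$ is not a prefix of $p$, or
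3. $v=p_{\le k}$.

Every branch stops at depth at most $|p^*|$. By (W3) and (W2), every visited node satisfies $\mu_v\ge8^{-D}\mu_{p^*}\ge L\mu_p$.

Applying $\chi'_v\le\chi_v+E_v$ repeatedly gives
$$1\le\sum_{v\text{ stopping}}\chi_v+\sum_{v\text{ visited}}E_v .$$
The difference of the two sides is a sum of nonnegative functions, each depending on at most $2\sigma$ residues. Multiply by $G_{p,k}$, which depends on at most $\sigma+1$ residues. We have $G_{p,k}\chi_v=0$ in case 2 by the choice of $q$, and in case 3 by definition. Therefore
$$G_{p,k}\preceq\sum_{v\text{ visited}}G_{p,k}W_v\preceq\sum_{v\text{ visited}}W_v ,$$
which proves (7).

If $u$ is a child of $p$, then
$$E_u\preceq\sum_{k\in T(p)}G_{u,k}+\sum_{k\in T(u),\,k<|u|}G_{p,k},$$
because this holds pointwise and involves at most $2\sigma$ residues. There are at most $2\sigma$ terms on the right, and $\mu_p\ge\mu_u$. Hence (7) yields
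$$\sum_u\mu_uE_u\preceq2\sigma\sum_u\ \sum_{v:\ \mu_v\ge L\mu_u}\mu_uW_v\preceq\frac{2\sigma N'}{L}\sum_v\mu_vW_v\preceq\frac1{\Lambda+1}\sum_v\mu_vW_v .$$
After rearranging, this says that the right side of (6) belongs to $\operatorname{cone}\mathcal G$. □

To apply Theorem 1 we must count active words. The next lemma shows that curvature forces the near-minimizers of $\varphi$ into few clusters.

**LEMMA 2.** *Let $M\ge1$, and let $F$ be $C^2$ on $[0,1]^d$ with second partial derivatives bounded by $M$ in absolute value. Suppose that every average $\bar H$ of $\nabla^2F$ along a segment satisfies $\|\bar H_{AA}v\|\ge\|v\|$ for all nonempty $A\subseteq\{1,\dots,d\}$ and all $v\in\mathbb R^A$. If (1) holds and $\eta>0$, then $\{t(b):\varphi(b)\le\eta\}$ is covered by at most $[32(M+4)(4\nu+1)]^d$ sets of diameter at most $4dM\sqrt\eta$.*

*Proof.* We may assume $\eta<1$. Let $j=\min\{\nu,\lfloor\log_4(1/\eta)\rfloor\}$ and $\delta=2\sqrt\eta$. Then $\eta\le4^{-j}$, and two coordinates with the same first $j$ digits differ by at most $\delta$.

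Fix a coordinate $i$, and write $w(b)=\partial_iF(t(b))$. All digits below refer to this coordinate. Split $\{b:\varphi(b)\le\eta\}$ according to digit $j+1$, taken to be $0$ if $j=\nu$, and work within one of the two parts.

Let $0\le l<j$. Suppose that $b$ and $b'$ have the same digit $\beta$ at position $l$, and have digits $0$ and $1$, respectively, at position $l+1$. Exchange their digits after position $l$. This preserves $c(b)+c(b')$. It moves $t(b)$ by $\Delta$ and $t(b')$ by $-\Delta$ in coordinate $i$, where $2^{-j-1}\le\Delta\le2^{-l}$. Since $\varphi\ge0$ at both new words, Taylor's theorem gives
$$0\le2\eta+\Delta\,(w(b)-w(b'))+M\Delta^2 .$$
Hence $w(b')\le w(b)+(M+4)2^{-l}$.

Let $\lambda_{l,\beta}$ be the least value of $w$ among words with digits $\beta,0$ at positions $l,l+1$, or $+\infty$ if there are none. Consider the interval
$$[\lambda_{l,\beta},\ \lambda_{l,\beta}+(M+4)2^{-l}].$$
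For a word with digit $\beta$ at position $l$, the next digit is $1$ if $w$ lies to the left of this interval and $0$ if $w$ lies to its right.

Group the words according to whether $w$ lies left of, inside, or right of each of these $2j$ intervals. There are at most $4j+1$ groups. For a given group, let $n$ be the largest value of $l+1$ for which it lies inside an interval of index $l$, or $0$ if there is none. Within the group, digit $n$ determines digits $n+1,\dots,j$.

Choose $k$ with $8(M+4)\le2^k<16(M+4)$, and split each group according to the digits at positive positions in $(n-k,n]$. Suppose two words of a resulting class differ in one of their first $j$ digits. They then differ at a position at most $n-k$, so their $i$th coordinates differ by at least $2^{k-n-1}$. Their values of $w$ differ by at most $(M+4)2^{1-n}$, which is at most half of that.

Take the common refinement of these partitions over all $i$. It has at most the stated number of classes. For two words in one class, put $x=t(b)-t(b')$ and $y=\nabla F(t(b))-\nabla F(t(b'))=\bar Hx$. We have shown that $|y_i|\le|x_i|/2$ on $A=\{i:|x_i|>\delta\}$. If $A\neq\emptyset$, then
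$$\|x_A\|\le\|\bar H_{AA}x_A\|\le\|y_A\|+dM\delta\le\tfrac12\|x_A\|+dM\delta .$$
Thus $\|x\|\le2dM\delta$. □

## 3. Perfect Formulations

All our pieces are convex hulls of points $\Gamma(t(b))$, for a few maps $\Gamma$ with coordinates in $V$, possibly enlarged by a fixed box. By Balas's theorem, it suffices to describe each polytope
$$H_\Gamma=\operatorname{conv}\{(\Gamma(t(b)),b,z(b)):b\in B\}.$$
Its valid inequalities have the form (1), where $F$ is a linear combination of the coordinates of $\Gamma$. By Lemma 1 and Theorem 1, $H_\Gamma$ has a description of polynomial size as soon as $D$ is bounded and $r$ and $N$ are polynomial in $\nu$, uniformly over these inequalities.

### 3.1. Symmetric Constraints

Let $d=1$. For a curve in space, $F$ can have inflection points anywhere, depending on the inequality. We control them through the following condition: for some $A>0$ and at most $D$ complex numbers $\tau_i$,
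$$\gamma^{-1}A\prod_i|t-\tau_i|\le|F''(t)|\le A\prod_i|t-\tau_i|\qquad\forall t\in[0,1]. \tag{8}$$

**LEMMA 3.** *Let $\mathcal H$ be a set of holomorphic functions on a connected complex neighborhood of $[0,1]$. Suppose that $\mathcal H$ is compact under locally uniform convergence and that $0\notin\mathcal H$. Then there are $D$ and $\gamma$ such that (8) holds whenever $F''$ is a nonzero multiple of a member of $\mathcal H$.*

*Proof.* Given $g_0\in\mathcal H$, choose a closed rectangle in the domain that contains $[0,1]$ in its interior and has no zero of $g_0$ on its boundary. Every $g$ near $g_0$ has the same number of zeros $\tau_i$ in the rectangle, by Rouché's theorem, and they stay uniformly away from the boundary. The function $g/\prod(t-\tau_i)$ has no zeros in the rectangle, and its modulus on the boundary lies between two positive constants independent of $g$. The maximum principle, applied to this function and its reciprocal, extends both bounds to $[0,1]$. Finitely many such neighborhoods cover $\mathcal H$. □

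**LEMMA 4.** *If $F\in V$ satisfies (8), then it has $D$-weights for which every $\varphi$ satisfying (1) has $O(\nu^3\sqrt r)$ active words. The implied constant depends only on $D$ and $\gamma$.*

*Proof.* Define
$$\delta_i(p)=\max_{t\in I_p}|t-\tau_i|,\qquad\kappa_p=A\prod_i\delta_i(p),\qquad\mu_p=4^{-|p|}\kappa_p .$$
Then (W1) and (W2) hold.

For (W3), let $j_i\ge0$ be the least integer with $2^{-j_i}\le\delta_i(p)/2$. Let $J(p)$ consist of $|p|$ and those $j_i$ that are smaller than $|p|$, and take $u$ as in (W3). If $j_i=0$ or $j_i<|u|$, then $I_u$ and $I_p$ lie in a common interval of length $2^{-j_i}$, so $\delta_i(u)\ge\delta_i(p)/2$. Otherwise,
$$\delta_i(u)\ge2^{-|u|-1}\ge2^{-j_i-1}>\delta_i(p)/8 .$$
Hence $\mu_u\ge8^{-D}\mu_p$.

Call $u$ *regular* if $\delta_i(u)\ge2^{1-|u|}$ for all $i$. At most $4D$ words of each length are irregular. The shortest regular prefix of a regular word is either empty or a child of an irregular word, so there are at most $8D\nu+1$ such prefixes.

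Fix one of them, $u$, and a level $j\ge|u|$. On $I_u$ we have $\kappa_u/(\gamma2^D)\le|F''|\le\kappa_u$. Every active word of length $j$ that extends $u$ has an extension with $\varphi<(r+2)4^{-j}\kappa_u$. Rescale $I_u$ to $[0,1]$, normalize $\varphi$, and apply Lemma 2 with $M=\gamma2^D$. These extensions lie in $O(\nu)$ sets of diameter $O(\sqrt r\,2^{-j})$ in the original scale. This gives $O(\nu\sqrt r)$ active words for each pair $(u,j)$, and there are $O(\nu^2)$ pairs. □

**THEOREM 2.** *Let $G_t$ be affine maps of $\mathbb R^m$ whose matrices in homogeneous coordinates are $\exp(tX)$ for a fixed matrix $X$. Let $P^0,P^1$ be polytopes with $n$ vertices in total, and let $P_b=G_{t(b)}(P^{b_\nu})$. For either code, these pieces have a perfect formulation of size at most $n(\nu+1)^C$, where $C$ depends only on $X$.*

*Proof.* Let $V$ be spanned by the affine functions and the entries of $\exp(tX)$. This is a translation-invariant space of entire functions that does not depend on $\nu$. Apply Lemma 3 to the unit sphere of $\{F'':F\in V\}$. Every non-affine $F\in V$ then satisfies (8) with the same $D$ and $\gamma$.

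By Lemma 4, $H_\Gamma$ has a description of polynomial size for each map $\Gamma(t)=G_t(v)$. For each vertex $v$ of $P^\beta$, take the face $b_\nu=\beta$ of this polytope. The convex hull of these $n$ faces projects onto $H$. □

These are the pieces that [10] produces from a group of symmetries. We have $P^1=P^0$ when their disjunctions translate the parameter, and $P^1$ is a mirror image of $P^0$ when they reflect it. Theorem 2 thus covers their bilinear, quadratic, conical, helical and exponential examples on bounded domains, and all their error bounds carry over.

**COROLLARY 1.** *For $\nu\ge2$, the parabola $x_2=x_1^2$ over $[0,1]$ and the unit circle have relaxations with perfect formulations that use $\nu$ binary variables and have size $\nu^{O(1)}$. Their vertical and radial errors are at most $4^{-\nu-1}$ and $1-\cos(\pi/2^\nu)$, respectively.*

*Proof.* For the parabola, let $h=2^{-\nu}$ and take
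$$P^0=P^1=\{x:0\le x_1\le h,\ 0\le hx_1-x_2\le h^2/4\},\qquad G_t(x)=(x_1+t,\ x_2+2tx_1+t^2).$$
These maps preserve $x_2-x_1^2$, which lies in $[-h^2/4,h^2/4]$ on $P^0$.

For the circle, use rotations and the quadrilateral bounded by the chord of the first arc and the tangents at its ends and midpoint. Its points have Euclidean norm between $\cos(\pi/2^\nu)$ and $\sec(\pi/2^{\nu+1})\le2-\cos(\pi/2^\nu)$. □

No relaxation with $\nu$ binary variables has a smaller error in either case [10, Theorem 7 and Corollary 2].

### 3.2. Analytic Constraints

Without symmetry, we obtain a translation-invariant space by polynomial approximation. If $F$ is analytic near $[0,1]^d$, its Chebyshev coefficients decay geometrically ([16, Theorem 8.1], applied in each variable). Let $\Pi_\nu F$ be the truncation of its Chebyshev series to degree $C_0\nu$ in each variable. For $C_0$ large enough,
$$|\Pi_\nu F-F|=O(4^{-\nu})\quad\text{on a fixed complex neighborhood of }[0,1]^d. \tag{9}$$
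The operator $\Pi_\nu$ is linear and fixes affine functions. We take $V$ to be the space of polynomials of this degree, so $r=O(\nu^d)$. Bounded values of $\nu$ can be handled with one multiplier per vertex, so we assume that $\nu$ is large.

**THEOREM 3.** *Let $Y$ be a polytope, and let $f(t,y)\in\mathbb R^m$ be affine in $y$ and analytic in $t$ near $[0,1]$. Then $S=f([0,1],Y)$ is contained in a union of $2^\nu$ polytopes that lies within distance $O(2^{-\nu})$ of $S$, and within $O(4^{-\nu})$ if $Y$ is a point. For either code, these polytopes have a perfect formulation with $\nu$ binary variables and size at most $(\nu+1)^C$. All constants depend only on $f$ and $Y$.*

*Proof.* Let $h=2^{-\nu}$. For each vertex $v$ of $Y$, let $f_v=f(\cdot,v)$. Set
$$P_b=\operatorname{conv}\{(\Pi_\nu f_v)(t(b)+\theta h):v\text{ a vertex of }Y,\ \theta\in\{0,1\}\}+[-\varepsilon,\varepsilon]^m .$$
On $I_b$, each $f_v$ is within $O(h^2)$ of its chord. By (9), a suitable $\varepsilon=O(h^2)$ therefore ensures $f(I_b,Y)\subseteq P_b$. Every point of $P_b$ is within $O(h)$ of $f(t(b),Y)$. If $Y$ is a point, it is within $O(h^2)$ of the arc over $I_b$.

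Let $U$ be spanned by the affine functions and the coordinates of all the $f_v$. Let $\Sigma$ be the unit sphere of a complement of the affine functions in $U$. Consider the functions
$$g''\quad\text{and}\quad(\Pi_\nu g)''(\cdot+\theta2^{-\nu}),\qquad g\in\Sigma,\ \theta\in\{0,1\},\ \nu\ge\nu_0 .$$
By (9) and Cauchy's estimates, the latter converge to the former on a fixed complex neighborhood of $[0,1]$, uniformly in $g$. For large $\nu_0$, these functions thus form a compact set that does not contain $0$.

By Lemma 3, every non-affine combination of the coordinates of $\Gamma=(\Pi_\nu f_v)(\cdot+\theta h)$ satisfies (8), with $D$ and $\gamma$ independent of $\nu$. Lemma 4 now gives a description of polynomial size for each $H_\Gamma$. □

### 3.3. Hypersurface Constraints

The construction also works with several nonlinear parameters, provided that the constraint is curved.

**THEOREM 4.** *Let $F_0$ be analytic near $[0,1]^d$, and suppose that no principal minor of $\nabla^2F_0$ vanishes on $[0,1]^d$. Then the graph of $F_0$ over this cube has a relaxation with vertical error $O(4^{-\nu})$ that has, for either code, a perfect formulation with $d\nu$ binary variables and size $O(\nu^C)$. The exponent $C$ depends only on $d$.*

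*The hypothesis holds if $\nabla^2F_0$ is definite on the cube. In that case, every MILP relaxation with $d\nu$ binary variables has vertical error $\Omega(4^{-\nu})$.*

*Proof.* Let $h=2^{-\nu}$ and $\tilde F=\Pi_\nu F_0$. Set
$$P_b=\operatorname{conv}\{(t(b)+h\theta,\ \tilde F(t(b)+h\theta)):\theta\in\{0,1\}^d\}+\{0\}\times[-\varepsilon,\varepsilon]. \tag{10}$$
The convex hull in (10) projects onto $I_b$. Both it and the graph of $F_0$ over $I_b$ lie within $O(h^2)$ of the tangent plane at $t(b)$. A suitable $\varepsilon=O(h^2)$ therefore gives a relaxation with the stated error.

After scaling, and moving affine terms into $c$, a valid inequality for one of the polytopes $H_\Gamma$ has $F=0$ or $F=\pm\tilde F(\cdot+h\theta)$. In the second case, $\pm\nabla^2F$ converges uniformly to $\nabla^2F_0$ as $\nu\to\infty$. So for a large constant $M_0$, the numbers $\mu_p=M_04^{-|p|}$ are $0$-weights, with $J(p)=\{|p|\}$.

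By compactness, there are constants $j_0$ and $\lambda>0$ such that, for large $\nu$, every average $\bar H$ of $\nabla^2F$ within a cube $I_u$ with $|u|=j_0$ satisfies $\|\bar H_{AA}v\|\ge\lambda\|v\|$ for all $A$ and $v$. Apply Lemma 2 to each of these cubes after rescaling. For $j\ge j_0$, the points with $\varphi<(r+2)M_04^{-j}$ lie in $O(\nu^d)$ sets of diameter $O(\sqrt r\,2^{-j})$. Hence there are $O(\nu^{d+1}r^{d/2})$ active words, and Theorem 1 applies with $D=0$.

For the last statement we use the midpoint argument of [10]. There are more than $2^{d\nu}$ points of the graph above the grid of spacing $h$, so two of them are feasible with the same binary vector. Their midpoint is then feasible too. If the Hessian is definite, its error is $\Omega(h^2)$. □

**COROLLARY 2.** *Let $S$ be a compact subset of an analytic hypersurface $\mathcal M\subset\mathbb R^{d+1}$ whose second fundamental form is everywhere nondegenerate. Then $S$ is contained in a union of polytopes lying within $O(4^{-\nu})$ of $\mathcal M$ that has a perfect formulation with $d\nu+O(1)$ binary variables and size polynomial in $\nu$.*

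*Proof.* Near each point, $\mathcal M$ is the graph of a function with invertible Hessian. A linear change of variables makes the Hessian diagonal at that point, so all its principal minors are nonzero on a small cube around it. Finitely many such patches cover $S$, and by repeating patches we may assume that their number is a power of two. Apply Theorem 4 to each patch, label the patches with $O(1)$ further binary variables, and use Balas's theorem. □

## 4. Lower Bounds

We first show that the linear size of [10] cannot be kept. The proof counts faces, as in [9].

**THEOREM 5.** *Let $d=1$. Suppose that each polytope $P_b\subset\mathbb R^2$ contains $\{(t,t^2):t\in I_b\}$ and satisfies $|x_2-x_1^2|\le\varepsilon$. For the binary or the Gray code, every perfect formulation has $\Omega(\log(1/\varepsilon)\log\log(1/\varepsilon))$ inequalities as $\varepsilon\to0$. In particular, error $O(4^{-\nu})$ requires size $\Omega(\nu\log\nu)$.*

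*Proof.* Evaluating the error at a midpoint shows that the first coordinates of two points of $P_b$ differ by at most $\sqrt{8\varepsilon}$. In particular, $2^{-\nu}\le\sqrt{8\varepsilon}$. Let $\eta=7\sqrt\varepsilon$, and let $k$ be the largest integer with $2^{-k}>8\sqrt\eta$. Then $k\le\nu$ and $k=\frac14\log_2(1/\varepsilon)-O(1)$.

For a word $p$ of length $k$, let $y_p$ be the minimum of $x_2$ over all $P_b$ with $b$ extending $p$. On these pieces,
$$x_2\ge t(p)^2+2t(p)(x_1-t(p))-\varepsilon\quad\text{and}\quad x_1\ge t(p)-\sqrt{8\varepsilon}.$$
Therefore $t(p)^2-\eta\le y_p\le t(p)^2$.

Project $H$ onto $(z_1,\dots,z_k,x_2)$. The lower faces of the image subdivide $[0,1]^k$ into cells. For each cell there is a chain function $c$ such that $y_p+c(p)\ge0$ for all $p$, with equality at the vertices of the cell. Thus $t(p)^2+c(p)$ is nonnegative, and it is at most $\eta$ at those vertices. Apply Lemma 2 with $M=2$ to words of length $k$. Each of the resulting sets has diameter below $2^{-k}$, so the cell has $O(k)$ vertices.

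Each cell is therefore covered by $2^{O(k)}$ simplices with binary vertices. By Hadamard's inequality, each simplex has volume at most $k^{k/2}/k!$. Hence there are at least $k^{k/2}2^{-O(k)}$ cells. Distinct faces of a projection have distinct faces as preimages, and a system with $s$ inequalities has at most $2^s$ nonempty faces. It follows that $s=\Omega(k\log k)$. □

Theorem 3 needs no curvature assumption. With two parameters, the analogous statement for the pieces (10) is false.

**THEOREM 6.** *Let $d=2$ and $\tilde F(x)=(x_2-x_1^2)^2$. For the binary code and any $\varepsilon\ge0$, every perfect formulation of the pieces (10) has size $2^{\Omega(\sqrt\nu)}$.*

*Proof.* For the binary code, $t$ is a linear function of $z$. The inequalities $x_1\ge t_1(z)$, $x_2\ge t_2(z)$ and $x_3\ge-\varepsilon$ are valid for $H$. On the face where all three are tight, the vertices correspond to the words with $t_2(b)=t_1(b)^2$.

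By [7], there are $k=\Omega(\sqrt\nu)$ positive integers $a_i\le\nu/4$ with distinct pairwise sums. Pass to the smaller face on which the digits of the first coordinate vanish outside the positions $2a_i$, and call the remaining digits $\xi_i$. Then
$$t_2=\sum_i\xi_i2^{-4a_i}+\sum_{i<j}\xi_i\xi_j2^{-(2a_i+2a_j-1)} .$$
The positions $4a_i$ and $2a_i+2a_j-1$ are distinct and at most $\nu$. So every $\xi\in\{0,1\}^k$ occurs, and the digits of $t_2$ list all products $\xi_i\xi_j$. This face projects onto the correlation polytope $\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^k\}$, whose extended formulations all have $2^{\Omega(k)}$ inequalities [8]. □

## 5. Conclusion

The convex hull bounds of the formulations with one multiplier per vertex can be attained with size polynomial in the number of binary variables. This holds for the bounded examples of [10] with their pieces unchanged, for analytic one-parameter constraints without symmetry, and for analytic hypersurfaces under a curvature assumption.

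These are existence results with real coefficients. The exponents are large, and we do not claim a gain at the values of $\nu$ used in current computations. Perfection also refers to the projection onto $(x,z)$: the lifted polyhedron may have additional vertices at which $z$ is fractional. It remains open whether such vertices can be avoided at polynomial cost, and what the true exponent is.
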